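\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}

\title{A Direct Proof of the Linear Program for Storage Cost Minimization with Uniform Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\SSS}{\mathsf{S}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wb}{\bar{\mathcal{W}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a file is stored on nodes of two types, that any $k$ nodes must suffice to recover it, and that a functional repair downloads a fixed amount from each of any $d\geq k$ surviving nodes. Yu, Shum and Sung showed that minimizing the storage cost, subject to the cut constraints of the information flow graphs, is a linear program with $2(k+1)$ constraints. Earlier proofs express the min-cut through sums of minima and then linearize these sums. We read the linear constraints directly off the cuts, by following a single counter through the repairs. The proof is self-contained, and its min-cut step holds for arbitrary node capacities.
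\end{abstract}

\section{Introduction}
A distributed storage system protects a file by spreading coded data over $n$ nodes, any $k$ of which are enough to recover it. The protection lasts only if failed nodes are replaced. Each replacement downloads $\beta$ units of data from each of $d$ survivors, and the designer has to decide how much every node should store so that the file outlives every sequence of repairs.

Dimakis et al. in~\cite{DGWWR} turn this into a question about cuts in an information flow graph. When all nodes store $\alpha$ units, they find that the least cut capacity is $\sum_{i=1}^k\min\{\alpha,(d-i+1)\beta\}$. Their argument visits the collector's side of a cut in topological order, and distinguishes two cases at each node, according to whether the cut passes through its storage edge or its repair edges.

Yu, Shum and Sung in~\cite{YSS} allow two types of nodes, with different capacities and prices. Their main result~\cite[Theorem~2]{YSS} reduces cost minimization to a linear program with $2(k+1)$ constraints. They first obtain a sum of minima for each admissible sequence of $k$ node types, referring to~\cite[Lemma~2]{DGWWR} for the cut analysis. They then expand each sum into $2^k$ linear inequalities, find the most stringent patterns, and discard further inequalities as convex combinations.

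Ernvall et al. in~\cite{EEHP} treat arbitrary capacities and non-uniform downloads. For uniform downloads, the two bounds in their Theorem~3 coincide and give the formula of Theorem~\ref{thm:cut} below. This is the shortest earlier route to the linear program that we know. It extends the two-case argument to get a sum of minima, minimizes this sum over ordered $k$-tuples of nodes, and rearranges the terms of a minimizer into linear form. Benerjee and Gupta in~\cite{BG} also use the two-case argument, in a still more general model.

In this paper, we prove the theorem of Yu, Shum and Sung without forming a sum of minima. The idea is to mark \emph{in advance} every node whose storage edge is cut at any time. If there are $m<k$ such nodes, the number of marks must then climb from $m$ to $k$, and the step from $j$ to $j+1$ costs at least $(d-j)\beta$. The total is already the $m$-th linear constraint. The two cases at each node, the minimization over orderings and the linearization are no longer needed.

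The contribution is this way of counting; the statements proved are known. The observation that a newcomer has few helpers on the collector's side comes from~\cite{DGWWR}, as does the use of successive repairs to attain the bound. The particular extremal cuts that we use appear, for equal capacities, in Duursma~\cite[Sections~1 and~2]{Duursma}.

Section~\ref{sec:formulation} fixes the model. Section~\ref{sec:cut} contains the counting argument, and Section~\ref{sec:LP} deduces the linear program. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
Let $1\leq k\leq d\leq n-1$ and $\beta\geq0$, and let node $i$ have storage capacity $a_i\geq0$, for $i=1,\ldots,n$. A newcomer inherits the index and the capacity of the node that it replaces. As in~\cite{DGWWR,YSS}, a sequence of repairs followed by a request for the file is described by an \emph{information flow graph}, built in stages.
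\begin{enumerate}
\item In stage $0$, every node $i$ has two vertices, joined by a \emph{storage edge} $\In_i\to\Out_i$ of capacity $a_i$. A source $\SSS$ has an edge of infinite capacity to each of these $\In$ vertices.
\item In each later stage, one node $i$ fails and receives a new pair $\In_i,\Out_i$, again joined by a storage edge of capacity $a_i$. Any $d$ distinct other nodes act as \emph{helpers}. A \emph{repair edge} of capacity $\beta$ runs from the latest $\Out$ vertex of each helper to the new $\In_i$.
\item A data collector $\DC$ reads $k$ distinct nodes, through edges of infinite capacity from their latest $\Out$ vertices.
\end{enumerate}
The number of stages is arbitrary, and a node may fail many times.

A \emph{cut} is a partition $(\W,\Wb)$ of the vertices with $\SSS\in\W$ and $\DC\in\Wb$. An edge \emph{is cut} if it goes from $\W$ to $\Wb$, and the capacity of the cut is the total capacity of these edges. We call $(a_1,\ldots,a_n)$ \emph{feasible} for a file of size $M$ if every cut of every information flow graph has capacity at least $M$.

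In the \emph{storage cost minimization problem} of~\cite{YSS}, there are $n_1$ nodes of type~1, with capacity $\alpha_1$ and unit cost $C_1$, and $n_2=n-n_1$ nodes of type~2, with capacity $\alpha_2$ and unit cost $C_2$. The task is to minimize
\begin{equation}
C_S\triangleq C_1n_1\alpha_1+C_2n_2\alpha_2 \label{eq:cost}
\end{equation}
over all feasible choices of $\alpha_1,\alpha_2\geq0$.

\section{Min-Cut Constraints}\label{sec:cut}
Let $\sigma_m$ be the sum of the $m$ smallest node capacities, with $\sigma_0=0$. For $0\leq m\leq k$, put
\[
\theta_m\triangleq\sum_{j=m}^{k-1}(d-j)\beta=\frac{(k-m)(2d-k-m+1)\beta}{2}.
\]

\begin{theorem}\label{thm:cut}
The least capacity of a cut, over all information flow graphs of Section~\ref{sec:formulation}, is
\[
\Phi\triangleq\min_{0\leq m\leq k}(\sigma_m+\theta_m).
\]
\end{theorem}

\begin{IEEEproof}
Take a cut of finite capacity. The $\In$ vertices of stage $0$ then lie in $\W$, and the $k$ vertices read by $\DC$ lie in $\Wb$. Mark every node that has a cut storage edge, in whatever stage, and let $m$ be the number of these nodes. Their storage edges contribute at least $\sigma_m$. If $m\geq k$, this is already at least $\sigma_k=\sigma_k+\theta_k$, so assume $m<k$.

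Now go through the stages in order, and mark a node as soon as one of its $\Out$ vertices appears in $\Wb$. A newly marked node has no cut storage edge, so the accompanying $\In$ vertex is in $\Wb$ too. Thus stage $0$ adds no mark. Each later stage adds at most one, and in the end the $k$ nodes read by $\DC$ are marked. Hence, for each $j=m,\ldots,k-1$, some stage raises the number of marks from $j$ to $j+1$. At least $d-j$ of the helpers in that stage are unmarked, so their repair edges start in $\W$ and are cut. Summing over these stages, the cut has capacity at least $\sigma_m+\theta_m$.

Conversely, fix $m\in\{0,\ldots,k\}$ and number the nodes so that $a_1\leq\cdots\leq a_n$. Let nodes $m+1,\ldots,k$ fail in this order, each helped by the other nodes of $\{1,\ldots,d+1\}$, and let $\DC$ read nodes $1,\ldots,k$. Let $\Wb$ consist of $\DC$, the vertices $\Out_1,\ldots,\Out_m$, and all vertices of the newcomers. The cut edges are the storage edges of nodes $1,\ldots,m$ and, for each newcomer $i$, the $d+1-i$ repair edges from nodes $i+1,\ldots,d+1$. Their total capacity is $\sigma_m+\theta_m$.
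\end{IEEEproof}

As an illustration, take $n=4$, $d=3$, $k=2$ and $a_1\leq\cdots\leq a_4$. The feasibility conditions are
\[
M\leq3\beta+2\beta,\qquad M\leq a_1+2\beta,\qquad M\leq a_1+a_2.
\]
They correspond to starting with zero, one or two marks, and paying for the remaining steps with repair edges.

\section{Storage Cost Minimization}\label{sec:LP}
The main theorem of~\cite{YSS} follows by evaluating $\sigma_m$ for two types of nodes.

\begin{theorem}[Yu, Shum and Sung]\label{thm:LP}
Write $p_m=\min\{m,n_1\}$ and $q_m=\min\{m,n_2\}$. The storage cost minimization problem is the problem of minimizing~\eqref{eq:cost} over $\alpha_1,\alpha_2\geq0$ under the $2(k+1)$ constraints
\begin{align}
M&\leq p_m\alpha_1+(m-p_m)\alpha_2+\theta_m, \label{eq:LP1}\\
M&\leq (m-q_m)\alpha_1+q_m\alpha_2+\theta_m, \label{eq:LP2}
\end{align}
where $m=0,1,\ldots,k$.
\end{theorem}

\begin{IEEEproof}
Apart from $\theta_m$, the right-hand side of~\eqref{eq:LP1} is the total capacity of $m$ nodes chosen with priority to type~1, and that of~\eqref{eq:LP2} is the same with priority to type~2. One of these two choices consists of $m$ smallest nodes. The pair of constraints therefore says exactly that $M\leq\sigma_m+\theta_m$. By Theorem~\ref{thm:cut}, this holds for all $m$ if and only if the capacities are feasible.
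\end{IEEEproof}

The sum-of-minima bound and its tightness~\cite[Theorem~1]{YSS} played no part above. For completeness, we recover them as a consequence.

\begin{corollary}
If the capacities are feasible for a file of size $M$, then for any distinct nodes $v_1,\ldots,v_k$,
\begin{equation}
M\leq\sum_{i=1}^k\min\{a_{v_i},(d-i+1)\beta\}. \label{eq:summin}
\end{equation}
For some choice of these nodes, the sum equals $\Phi$, which is the min-cut of an information flow graph.
\end{corollary}

\begin{IEEEproof}
Suppose that exactly $m$ of the minima equal their first argument. These add up to at least $\sigma_m$. The others add up to at least $\theta_m$, the sum of the $k-m$ smallest second arguments. So the sum in~\eqref{eq:summin} is at least $\Phi\geq M$. If $v_1,\ldots,v_k$ are $k$ smallest nodes in nondecreasing order of capacity, the sum is also at most $\sigma_m+\theta_m$ for every $m$, and hence equals $\Phi$. By Theorem~\ref{thm:cut}, some graph has min-cut $\Phi$.
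\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have derived the linear program of~\cite{YSS} from the definition of a cut, using one count and one family of examples. The count also explains the constraints: $m$ is the number of nodes cut at a storage edge, and $\theta_m$ is the least price, in repair edges, of separating $k-m$ further nodes from the source. Because marks belong to nodes rather than to vertices, repeated failures of a node need no separate treatment.

The argument places no restriction on the node capacities, but it does use that all repair edges have the same capacity. It does not replace the analysis of non-uniform downloads in~\cite{EEHP,BG}.

\end{document}
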